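# A Sharp Criterion for Rational Learning Traps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian decision maker can be drawn toward actions that teach her nothing. Loertscher and McLennan (2012) gave a sufficient condition for this when the discount factor is near zero. We show that the stability of such a trap is decided by the sign of a Lyapunov exponent, computed from a Riccati equation. For expected rewards the criterion applies at every discount factor below a critical one, above which there is no trap. It allows manifolds of uninformative actions and of limit beliefs, infinite outcome spaces (including normal shocks), and limit beliefs without full support. These are the three extensions that they left open.

**Keywords**: Bayesian learning, optimal experimentation, dynamic programming, Lyapunov exponents.

## 1 Introduction

A seller learns about demand from the prices she charges, and a regulator learns about a market from the rules she imposes. Each chooses her own evidence. When two hypotheses make the same prediction at some action, that action cannot separate them, and nearby actions separate them slowly. If optimal behavior carries her toward such an action, she may remain in doubt forever.

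Loertscher and McLennan (2012), hereafter LM, study this possibility with finitely many parameters. Let $\omega^*$ be a belief at which the myopically optimal action is uninformative. Suppose that, in the linearized myopic dynamics, the expected logarithm of the distance to $\omega^*$ falls in one step from every direction. Their Theorem 3 concludes that, for small discount factors, optimal behavior leads to $\omega^*$ with positive probability. It does not say how small, and it has no converse. It also requires that actions and beliefs have the same dimension, that outcomes be finite, and that $\omega^*$ have full support. Their concluding section proposes removing these three restrictions.

We remove all three, and replace the sufficient condition with a criterion that is sharp apart from borderline cases. Suppose that the reward is convex in the belief, as every expected reward is. Let $\delta^*$ be the supremum of the discount factors at which never experimenting is optimal at $\omega^*$. For $\delta<\delta^*$ we compute a number $\lambda(\delta)$ from derivatives of the primitives. Under every optimal policy:

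- If $\delta<\delta^*$ and $\lambda(\delta)<0$, the probability of being trapped tends to one as the prior tends to $\omega^*$.
- If $\delta<\delta^*$ and $\lambda(\delta)>0$, beliefs escape, with probability bounded away from zero, from priors arbitrarily close to $\omega^*$.
- If $\delta>\delta^*$, beliefs almost surely do not converge to any point near $\omega^*$.

The third statement is a standard observation, and the first two are the contribution. Without convexity they hold whenever experimentation at $\omega^*$ is strictly unprofitable, which includes all small $\delta$. The theorem of LM is a special case.

There are two main difficulties. Away from $\delta=0$ one cannot perturb the myopic problem, or presume that an optimal policy is continuous. And when the possible limit beliefs form a continuum, errors must be small relative to the distance from that continuum, which can be far less than the distance from $\omega^*$.

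Incomplete learning by an optimizing agent goes back to Rothschild (1974). McLennan (1984) obtained it with continuous actions and two parameters, and Easley and Kiefer (1988) and Aghion et al. (1991) described the possible limit beliefs. In a two-state model in continuous time, Keller and Rady (1999) found that the discount rate helps determine whether there is a trap. Harrison et al. (2012) treat myopic pricing with two hypotheses, and Smith and Sørensen (2000) treat confounding in social learning.

Recently Kaji et al. (2026a,b) proved incomplete learning at every discount factor in a two-parameter linear regression with a normal prior. They too avoid smoothness of the optimal policy by showing that it stays close to a smooth map. Their approximation concerns highly concentrated beliefs. Ours concerns a fixed belief with substantial uncertainty, where the value of information can destabilize the trap or eliminate it.

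LM suggested that a long run average of logarithmic growth should govern the trap, but noted that the ergodicity this seems to need is hard to verify. We need no such assumption. Stability by linearization is classical for random systems (Khasminskii (2012), Evstigneev et al. (2011), Hitczenko and Medvedev (2015)). Our instability argument uses the record times of Pliss (1972) and tempered estimates of the kind in Ruelle (1979). Riccati equations with multiplicative noise, and thresholds for their solvability, are familiar in control theory (Athans et al. (1977)). Controlling perturbed optimizers by quadratic growth is also a standard idea (Bonnans and Shapiro (2000)).

Section 2 presents the model and a criterion for a given policy. Section 3 explains the computation and gives examples, and Section 4 proves the criterion. Section 5 determines when experimentation is strictly unprofitable. Section 6 finds the slope of the optimal policy and proves the main result, Theorem 3. Section 7 concludes.

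## 2 The Model

For a symmetric matrix $P$ we write $P[w]=w^\top Pw$. The letters $C<\infty$ and $\vartheta\in(0,1)$ denote constants that may change from line to line. A prime on a belief, or on a function of it, indicates its value next period.

Let $\Theta$ be a finite set of parameters and $\Omega=\Delta(\Theta)$ the set of beliefs. Actions lie in a compact set $A\subset\mathbb R^n$ that contains a closed ball $A_0$ centered at $0$. Outcomes lie in a standard Borel space $Y$. They have densities $q_\theta(y|a)>0$ with respect to a $\sigma$-finite measure $\nu$, Borel in $y$ and continuous in $a$. Beliefs evolve by $\omega_{t+1}=\beta(\omega_t,a_t,y_t)$, where
$$\beta_\theta(\omega,a,y)=\frac{\omega_\theta q_\theta(y|a)}{q_\omega(y|a)},\qquad q_\omega=\sum_\theta\omega_\theta q_\theta .$$
Expectation under $q_\omega(\cdot|a)$ is written $\mathbf E_{\omega,a}$.

Fix a belief $\omega^*$ whose support $S$ has at least two elements, and let $F=\Delta(S)$. Fix $1\le k\le n$, and let $b=Ba$ be the first $k$ coordinates of $a$. We assume throughout:

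**(A1)** For each $a$ in $A^*=\{a\in A_0:Ba=0\}$, the density $q_\theta(\cdot|a)$ is the same for all $\theta\in S$. At $a=0$ call it $q_*$. For $\theta\notin S$, the distribution $q_\theta(\cdot|0)$ differs from $q_*$.

**(A2)** For $\theta\in S$, the function $\ln q_\theta(y|\cdot)$ is $C^2$ on $A_0$. Its first two derivatives are bounded by a Borel function $\xi(y)\ge1$ with $\sup_{\theta\in S,\,a\in A_0}\int\xi^3q_\theta(\cdot|a)\,d\nu<\infty$.

Any $C^3$ manifold of actions that are uninformative about $S$ can be put locally in the form $A^*$ by a change of coordinates. Smooth models with finite $Y$, or with normal shocks, satisfy (A2). We write $\Pr_*$ and $\mathbf E_*$ when outcomes are i.i.d. with density $q_*$.

For a belief $\omega$ with $\omega(S)>0$, let
$$p=\omega(\cdot|S)\in F,\qquad x=p-\omega^*,\qquad \varepsilon=1-\omega(S).$$
Then $p'=\beta(p,a,y)$, and $x$ lies in $H_0=\{x\in\mathbb R^S:\sum_\theta x_\theta=0\}$. Let $G_y:\mathbb R^k\to H_0$ be the derivative of $\beta(\omega^*,a,y)$ with respect to $b$ at $a=0$. Its row $\theta$ is
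$$\omega^*_\theta\Big(\nabla_b\ln q_\theta(y|0)-\sum_{\tau\in S}\omega^*_\tau\nabla_b\ln q_\tau(y|0)\Big).$$

Let $z:F\to\mathbb R^k$ have a Lipschitz derivative, with $z(\omega^*)=0$, and suppose that $Z=Dz(\omega^*)$ has maximal rank. A Borel policy $\pi:\Omega\to A$ has *slope* $K$, a $k\times k$ matrix, if there are $\alpha\in(0,\frac12)$ and $C$ such that, for each $\eta>0$,
$$|\pi(\omega)|\le C(|x|+\sqrt\varepsilon),\qquad |B\pi(\omega)-Kz(p)|\le\min\{\eta|z(p)|,\,C|x|^{1+\alpha}\}+C\sqrt\varepsilon \tag{1}$$
on some neighborhood of $\omega^*$. Set
$$\Gamma_y=ZG_y,\qquad M_y=I+\Gamma_yK,\qquad \hat M_y=I+G_yKZ .$$
The last two matrices give the linearized motion of $z$ and of $x$, and $M_yZ=Z\hat M_y$.

Let $M^{(t)}$ be the restriction of $M_{y_{t-1}}\cdots M_{y_0}$ to the range of $Z$, and define
$$\lambda=\inf_{t\ge1}\tfrac1t\,\mathbf E_*\ln\|M^{(t)}\|\in[-\infty,\infty).$$
By the theorem of Furstenberg and Kesten (1960), which holds for any i.i.d. matrices with $\mathbf E\ln^+\|M\|<\infty$, we have $\frac1t\ln\|M^{(t)}\|\to\lambda$ almost surely. This is the *top Lyapunov exponent*.

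Let $\Pr_\theta$ denote probability when $\theta$ is true. We call $\omega^*$ a *stable trap* if, for each $\theta\in S$ and each neighborhood $U$ of $\omega^*$ in $\Omega$, $\Pr_\theta(\omega_t\in U\text{ for all }t)\to1$ as $\omega_0\to\omega^*$.

**Theorem 1.** *Let $\pi$ have slope $K$.*

*(a) If $\lambda<0$, then $\omega^*$ is a stable trap. Moreover, there is $s>0$ with the following property. For each neighborhood $U$, each $\theta\in S$, and $\omega_0$ near $\omega^*$, with $\Pr_\theta$-probability at least $1-C_U|\omega_0-\omega^*|^{s/2}$, beliefs stay in $U$ and converge geometrically to a belief with support $S$ at which $z=0$.*

*(b) If $\lambda>0$, then $\omega^*$ is not a stable trap. There are a neighborhood $U$, and priors with full support converging to $\omega^*$, from which the $\Pr_\theta$-probability of leaving $U$ is bounded away from zero for every $\theta\in S$.*

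Near $\omega^*$, the set $\{z=0\}$ is $\{\omega^*\}$ if $k\ge|S|-1$. Otherwise it is a manifold of dimension $|S|-1-k$.

We turn to optimal behavior. A *strategy* $\sigma$ is a sequence of Borel maps from past outcomes to actions. With prior $\omega$ and discount factor $\delta\in[0,1)$, it earns
$$J(\omega,\sigma)=\mathbf E_\omega\sum_{t\ge0}\delta^tu(\omega_t,a_t).$$
In Sections 3, 5 and 6 we also assume:

**(A3)** The reward $u$ is continuous, and Lipschitz in $\omega$ uniformly in $a$. Its restriction to $F\times A$ has Lipschitz second derivatives near $(\omega^*,0)$. The unique maximizer of $u(\omega^*,\cdot)$ is $0$, and $Q=-\frac12D^2_{aa}u(\omega^*,0)$ is positive definite. For the myopic policy $\pi_0$ on $F$, the matrix $BD\pi_0(\omega^*)$ has maximal rank.

Let $m(\omega)=\max_au(\omega,a)$. By the implicit function and envelope theorems, $\pi_0$ has Lipschitz first derivatives, and $m$ has Lipschitz second derivatives, near $\omega^*$ in $F$. We take $z=B\pi_0$ near $\omega^*$, extended to $F$ with a smooth cutoff.

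Say that $\omega^*$ is *firm at* $\delta$ if there is $c>0$ such that every strategy satisfies
$$J(\omega^*,\sigma)\le\frac{u(\omega^*,0)}{1-\delta}-2c\,\Sigma(\sigma),\qquad\text{where }\ \Sigma(\sigma)=\mathbf E_{\omega^*}\sum_t\delta^t|a_t|^2. \tag{2}$$
Let $\delta^*$ be the supremum of the $\delta<1$ at which playing $0$ forever is optimal from $\omega^*$. We will show that, for convex rewards, $\omega^*$ is firm at every $\delta<\delta^*$. We will also show that firmness forces all optimal policies to have a common slope $K_\delta$, so that Theorem 1 applies.

## 3 Computing the Criterion

We first linearize Bayes' rule. Let $\Delta p=p'-p$ and $\rho=|x|+|a|$.

**Lemma 1.** *For $p\in F$ and $a\in A_0$ we have $|\Delta p|\le C\xi|b|$, and $|\mathbf E_{p,a}h-\mathbf E_*h|\le C|a|$ whenever $|h|\le\xi^2$. For $p$ near $\omega^*$,*
$$|\Delta p-G_yb|+|z'-z-\Gamma_yb|\le C\xi^2\rho|b|.$$

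*Proof.* The map $(t_\theta)\mapsto(e^{t_\theta}/\sum_\tau e^{t_\tau})$ has bounded first and second derivatives, and $\beta$ is its value at $t_\theta=\ln p_\theta+\ln q_\theta(y|a)$. Hence $|D_a\beta|\le C\xi$. For $p$ near $\omega^*$, the derivatives of $D_a\beta$ in $p$ and $a$ are at most $C\xi^2$. Since $\beta=p$ on $A^*$, integrating from the projection of $a$ on $A^*$ to $a$ gives both bounds on $\Delta p$.

The bound on $z'$ follows from $|z'-z-Z\Delta p|\le C(|x|+|\Delta p|)|\Delta p|$. For the bound on expectations, integrate $|D_aq_\theta|\le\xi q_\theta$ from $0$ to $a$ and use (A2). □

Since $\mathbf E_{p,a}\Delta p=0$, it follows that $\mathbf E_*G_y=0$. Also $\mathbf E_{p,a}|\Delta p|^2\le C|a|^2$ on all of $F\times A$.

Let $\kappa=\delta/(1-\delta)$, $N=(BQ^{-1}B^\top)^{-1}$, and
$$R(P)=\mathbf E_*\Big(\tfrac\kappa2\,G_y^\top D^2m(\omega^*)G_y+\delta\,\Gamma_y^\top P\,\Gamma_y\Big).$$
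Consider the Riccati recursion
$$P_0=-\frac N{1-\delta},\qquad P_{T+1}=\delta P_T+N\big(N-R(P_T)\big)^{-1}N-N. \tag{3}$$
Theorem 2 shows that, when $\omega^*$ is firm, $P_T$ increases to a limit $P$ and optimal policies have slope
$$K_\delta=\big(N-R(P)\big)^{-1}N.$$
In particular $K_0=I$. We write $\lambda(\delta)$ for the exponent with $K=K_\delta$.

Suppose that $n=k=1$ and $u$ is linear in $\omega$, with any number of parameters. Let $\gamma^2=\mathbf E_*\Gamma_y^2$. Since $m(p)-u(p,0)=Nz^2+O(|x|^3)$, we have $R(P)=\gamma^2(\kappa N+\delta P)$. The numbers $X_T=1+(1-\delta)P_T/N$ start at $0$ and satisfy
$$X_{T+1}=\delta X_T+\frac{1-\delta}{1-\kappa\gamma^2X_T}.$$
Their limit is the smaller root of $X(1-\kappa\gamma^2X)=1$. Thus firmness requires $4\kappa\gamma^2\le1$, and
$$K_\delta=\frac2{1+\sqrt{1-4\kappa\gamma^2}}\in[1,2],\qquad \lambda(\delta)=\mathbf E_*\ln|1+K_\delta\Gamma_y|. \tag{4}$$

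The following examples apply Theorem 3, and are not used in its proof.

**Example 1: a trap that the one-step test misses.** Let $\Theta=S$ be the vertices of an equilateral triangle centered at $0\in\mathbb R^2$, with $|\theta|=\sqrt2$. Let $\omega^*$ be uniform, let $A$ be the disc of radius $2$, let $Y=\{\pm1\}$, and set
$$q_\theta(y|a)=\tfrac12+\tfrac y8(\theta_1a_1-\theta_2a_2),\qquad u(\omega,a)=2\langle\mathbf E_\omega\theta,a\rangle-|a|^2.$$
Then $z=\mathbf E_\omega\theta$, and at $\delta=0$ we have $M_y=\operatorname{diag}(1+\frac y4,1-\frac y4)$. So $\lambda(0)=\frac12\ln\frac{15}{16}<0$, and there is a stable trap for small $\delta$.

The test of LM asks for a norm with $\mathbf E_*\ln\|M_yw\|<0$ for all unit $w$. No norm passes it. Indeed $\|M_1w\|-\|M_{-1}w\|$ has opposite signs on the two axes, so it vanishes at some unit $w$. As $M_1w+M_{-1}w=2w$, both norms are then at least one.

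**Example 2: pricing.** At price $\bar a+a$, where $\bar a>0$, a sale occurs with smooth probability $d_\theta(a)\in(0,1)$, and $u$ is expected revenue. Suppose that $d_\theta(0)=d$ exactly for $\theta\in S$, and that (A3) holds. Let $w=\bar a\operatorname{Var}_{\omega^*}(Dd_\theta(0))/(2Q)>0$. Then $\Gamma_y=w/d$ after a sale, and $\Gamma_y=-w/(1-d)$ otherwise.

If $2w\le1-d$, then $1+K_\delta\Gamma_y\ge0$, so $\lambda(\delta)<0$ by Jensen's inequality. There is then a stable trap for every $\delta<\delta^*$, and for no $\delta>\delta^*$. Only two demand curves need to cross, however many there are.

**Example 3: normal shocks.** Let $y$ be normal with mean $\theta_0+\gamma\theta_1a$ and variance one, where $\gamma>0$. Let $A=[-2,2]$ and $u=2a\mathbf E_\omega\theta_1-a^2$. Let $\omega^*$ be uniform on $S=\{(0,\pm1)\}$, and let all other parameters have $\theta_0\ne0$. Then $z=\mathbf E_p\theta_1$ and $\Gamma_y=\gamma y$.

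Here $\delta^*=1/(1+4\gamma^2)$. The upper bound comes from $4\kappa\gamma^2\le1$. Conversely, by Pinsker's inequality $\mathbf E(z'-z)^2$ is at most twice the mutual information of $\theta$ and $y$, hence at most $\gamma^2a^2$. If $4\kappa\gamma^2\le1$ and $K$ is given by (4), then $\bar V=Kz^2/(1-\delta)$ satisfies, on $F$,
$$u+\delta\mathbf E\bar V'\le2az-a^2/K+\delta\bar V\le\bar V.$$
So $\bar V$ bounds the value function, and playing $0$ forever is optimal at $\omega^*$.

The function $f(\zeta)=\mathbf E_*\ln|1+\zeta y|$ changes sign exactly once on $(0,\infty)$. To see this, let $h(t)=\frac d{dt}\mathbf E_*\ln|t+y|$. Differentiating the normal density gives $\dot h=1-th$ with $h(0)=0$. Thus $h>0$ for $t>0$, $h\to0$, and $\ddot h<0$ wherever $\dot h=0$, so $\dot h$ changes sign once. The derivative of $f(1/t)$ is $-\dot h/t$, so $f(1/t)$ falls from $+\infty$ and then rises to $0$. Numerically the zero of $f$ is $\zeta^*\approx1.556$.

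For $\delta<\delta^*$, the trap is therefore stable if $\gamma K_\delta<\zeta^*$ and unstable if $\gamma K_\delta>\zeta^*$. When $\zeta^*/2<\gamma<\zeta^*$, stability is lost at $\kappa=(\zeta^*-\gamma)/(\gamma\zeta^{*2})$, strictly before $\delta^*$. All three regimes of the introduction then occur.

## 4 Capture and Escape

The matrices $\hat M_y$ may be singular, and may share invariant subspaces. To prove instability we therefore work one outcome sequence at a time. Write $\hat M_t=\hat M_{y_t}$, $\xi_t=\xi(y_t)$, and $\Pi_{j,t}=\hat M_{t-1}\cdots\hat M_j$. Note that $\|\hat M_t\|\le C\xi_t$.

**Lemma 2.** *Suppose that the $\hat M_t$ have top exponent $\mu>0$, and let $0<\eta<\mu$. There are a unit vector $x^\circ$ and constants $C_0,c_0>0$ such that, $\Pr_*$-almost surely, $l_t=\ln|\Pi_{0,t}x^\circ|$ satisfies $l_t/t\to\mu$, and the good dates have lower density at least $c_0$. Here $T$ is good if:*

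*(i) $l_T-l_t\ge(\mu-\eta)(T-t)$ for $0\le t\le T$;*

*(ii) $\|\Pi_{j,t}\|\le C_0e^{\mu(t-j)+\eta(T-j)}$ for $0\le j\le t\le T$, and $\xi_j\le C_0e^{\eta(T-j)}$ for $0\le j<T$.*

*Proof.* For any matrix $\Pi$, the unit vectors $w$ with $|\Pi w|<t^{-2}\|\Pi\|$ have spherical measure $O(t^{-2})$. By the Borel–Cantelli lemma and Fubini's theorem, almost every $x^\circ$ gives $l_t/t\to\mu$ almost surely. Fix one.

Extend the i.i.d. sequence to negative dates. Let $C_T^*$ be the least constant for which (ii) holds with negative indices allowed. This sequence is stationary and ergodic, and we claim that it is finite.

The variables $\frac1i\ln^+\|\Pi_{0,i}\|$ are dominated by averages of integrable i.i.d. variables, so they converge to $\mu$ in mean. Choose $i$ with $\mathbf E_*\ln^+\|\Pi_{0,i}\|<(\mu+\eta/2)i$, and cut the dates before $T$ into blocks of length $i$. By the strong law, the complete blocks in $[j,t)$ contribute at most $(\mu+\eta/2)(t-j)+o(T-j)$ to $\ln\|\Pi_{j,t}\|$, uniformly in $t\in[j,T]$. The at most $2i$ remaining factors contribute $o(T-j)$, and $\ln\xi_j=o(T-j)$. This proves the claim.

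The running maximum of $l_t-(\mu-\eta)t$ is $\eta t+o(t)$. It rises only at dates $T$ satisfying (i), and then by at most $\ln^+\|\hat M_{T-1}\|$. Choose $C_0$ with
$$\mathbf E_*\big(\ln^+\|\hat M_{T-1}\|\,;\ C_T^*>C_0\big)<\eta/2.$$
By the ergodic theorem, dates $T\le t$ with $C_T^*>C_0$ account for at most $\eta t/2+o(t)$ of the rise. The rest occurs at good dates, each of which contributes at most the constant $\ln^+(CC_0e^\eta)$. □

*Proof of Theorem 1.* (a) If $Z$ is injective we may replace $z$ by $Zx$ without affecting (1). Otherwise $Z$ is surjective. In either case $z$ now takes values in the range of $Z$.

Choose $j$ with $\mathbf E_*\ln\|M^{(j)}\|<0$. Since $\|M^{(j)}\|$ is integrable, $\mathbf E_*\|M^{(j)}\|^s<1$ for some $s\in(0,1)$. On the range of $Z$ define
$$\chi(w)=\sum_{i=0}^{j-1}\mathbf E_*|M^{(i)}w|^s.$$
This function is subadditive and satisfies $|w|^s\le\chi(w)\le C|w|^s$. Moreover
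$$\mathbf E_*\chi(M_yw)=\chi(w)-|w|^s+\mathbf E_*|M^{(j)}w|^s\le\vartheta\chi(w).$$

Condition on the parameter lying in $S$, so that the next outcome has density $q_p(\cdot|a)$. By (1) and Lemma 1, $|z'-M_yz|\le C\xi^2(\eta|z|+\sqrt\varepsilon)$ on a neighborhood that depends on $\eta$. Hence
$$\mathbf E\chi(z')\le(\vartheta+C|a|+C\eta^s)\chi(z)+C\varepsilon^{s/2}.$$

Let $\Xi=\sum_{\theta\notin S}(\omega_\theta/\omega(S))^{s/2}\ge\varepsilon^{s/2}$. In expectation, one step multiplies the term for $\theta$ by $\int q_\theta^{s/2}q_p^{1-s/2}d\nu$. This is less than one at $(\omega^*,0)$, by (A1) and Hölder's inequality. It is continuous in $(p,a)$ by Scheffé's lemma. Thus $\mathbf E\,\Xi'\le\vartheta\,\Xi$ near $\omega^*$.

Take $\eta$ small and $C_1$ large, and let $\Lambda=\chi(z)+C_1\Xi$. On a neighborhood of $\omega^*$,
$$\mathbf E\Lambda'\le\vartheta\Lambda,\qquad \mathbf E|\omega'-\omega|^s\le C\Lambda,\qquad \Lambda\le C|\omega-\omega^*|^{s/2}.$$
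The middle bound uses $|\omega'-\omega|\le|\Delta p|+2\varepsilon+2\varepsilon'$.

Let $\tau$ be the exit time from a ball of radius $r$ about $\omega^*$, contained in this neighborhood and in $U$. Then $\mathbf E(\Lambda_t;\,t<\tau)\le\vartheta^t\Lambda_0$, so
$$\mathbf E\sum_{t<\tau}\vartheta^{-t/2}\big(\Lambda_t+|\omega_{t+1}-\omega_t|^s\big)\le C\Lambda_0.$$
If $|\omega_0-\omega^*|<r/2$, exit forces the sum to be at least $(r/2)^s$, and so has probability at most $Cr^{-s}\Lambda_0$. Without exit, finiteness of the sum gives geometric convergence and $\Lambda_t\to0$. For small $r$ the limit has support $S$. Finally, $p_{0,\theta}$ is bounded away from zero for $\theta\in S$, so the same conclusions hold under $\Pr_\theta$.

(b) Since $M_yZ=Z\hat M_y$, we have $\mu\ge\lambda>0$. Apply Lemma 2 with $\eta$ so small that
$$(1+\alpha)(\mu-\eta)>\mu+3\eta\quad\text{and}\quad\mu>2\eta.$$
Fix a small $r>0$. Let $E_h$ be the event that some good $T$ has $r\le e^{l_T-h}\le re^{\mu-\eta}$.

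By (i), distinct good dates give nonoverlapping intervals of $h$, each of length $\mu-\eta$. Since $l_t/t\to\mu$, the set of $h$ for which $E_h$ occurs almost surely has lower density at least $c_1=c_0(\mu-\eta)/\mu$. By Fatou's lemma there are arbitrarily large $h$ with $\Pr_*(E_h)\ge c_1/2$.

Fix such an $h$. Take a prior with $x_0=e^{-h}x^\circ$ and, if $S\ne\Theta$, with mass $\varepsilon_0>0$ spread evenly outside $S$. Fix an outcome sequence in $E_h$ and its date $T$, and put $r_t=re^{-(\mu-\eta)(T-t)}$. The likelihood ratios of each outcome are bounded on $A$. So, for $\varepsilon_0$ small enough (depending on the sequence), $\sqrt{\varepsilon_t}\le r_t^{1+\alpha}$ for all $t\le T$.

We claim that $|x_t-\Pi_{0,t}x_0|\le r_t/2$ for $t\le T$. Suppose that this holds at all $j<t$. By (i), $|x_j|\le Cr_j$. Then (1) and Lemma 1 give
$$|a_j|\le Cr_j,\qquad |x_{j+1}-\hat M_jx_j|\le C\xi_j^2r_j^{1+\alpha}.$$
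Propagating these errors by $\Pi_{j+1,t}$ and using (ii),
$$|x_t-\Pi_{0,t}x_0|\le Cr^{1+\alpha}\sum_{j<t}e^{\mu(t-j)+[3\eta-(1+\alpha)(\mu-\eta)](T-j)}\le Cr^{1+\alpha}e^{-\mu(T-t)}.$$
The constant does not depend on $r$, $h$, $T$ or the sequence, so the claim follows for small $r$. In particular $|x_T|\ge r/2$.

Also $\sum_{t<T}\xi_t|a_t|\le Cr\le\ln2$, so $\prod_{t<T}q_\theta(y_t|a_t)/q_*(y_t)\ge\frac12$ for every $\theta\in S$.

Consider the event that at some date $T$ we have $|x_T|\ge r/2$ and all these likelihood ratios are at least $\frac12$. By Fatou's lemma, its $\Pr_*$-probability is at least $c_1/3$ for all small $\varepsilon_0$. Decomposing it by the first such date shows that its $\Pr_\theta$-probability is at least $c_1/6$. □

## 5 The Cost of Experimenting

The state and action spaces are compact, the reward is continuous, and the transition is weakly continuous. So the value function $V$ is the unique continuous solution of the Bellman equation. Borel selections of its maximizers exist, and these are the optimal policies (Maitra (1968)).

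Define the current loss, the gain from information, and the excess value by
$$\ell(\omega,a)=m(\omega)-u(\omega,a),\qquad g(\omega,a)=\mathbf E_{\omega,a}m(\omega')-m(\omega),\qquad W=V-\frac m{1-\delta}.$$
Summation by parts gives
$$J(\omega,\sigma)-\frac{m(\omega)}{1-\delta}=\mathbf E_\omega\sum_t\delta^t(\kappa g-\ell)(\omega_t,a_t). \tag{5}$$
The Bellman equation becomes $W=\max_a\Phi_W$, where $\Phi_f=\kappa g-\ell+\delta\,\mathbf E_{\omega,a}f(\omega')$.

Extend $u(\cdot,a)$ to $\mathbb R_+^\Theta$ so that it is homogeneous of degree one. It remains uniformly Lipschitz, and
$$J(\omega,\sigma)=\sum_t\delta^t\int u\Big(\big(\omega_\theta\textstyle\prod_{j<t}q_\theta(y_j|a_j)\big)_\theta,\ a_t\Big)\,d\nu^{\otimes t}. \tag{6}$$
Hence $J(\cdot,\sigma)$ is Lipschitz, uniformly in $\sigma$. A strategy that is optimal at $\omega$ therefore loses at most $C\varepsilon$ at $p$. In particular,
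$$a\text{ optimal at }\omega\quad\Longrightarrow\quad \Phi_W(p,a)\ge W(p)-C\varepsilon. \tag{7}$$

For a prior $p\in F$, the process $x_t$ is a martingale whose increments have conditional variance at most $C|a_t|^2$. Since $p\le C\omega^*$ componentwise,
$$\sum_t\delta^t\,\mathbf E_p|x_t|^2\le\frac{|x_0|^2}{1-\delta}+C\kappa\,\Sigma(\sigma), \tag{8}$$
with $C$ independent of $\delta$.

**Proposition 1.** *(a) The belief $\omega^*$ is firm at all small $\delta$, with a common constant $c$.*

*(b) If $u$ is convex in $\omega$, then $\omega^*$ is firm at every $\delta<\delta^*$.*

*Proof.* (a) For some $c_1>0$, throughout $F\times A$,
$$u(p,a)\le u(\omega^*,0)+D_pu(\omega^*,0)x-c_1|a|^2+C|x|^2.$$
Near $(\omega^*,0)$ this is Taylor's theorem. For small $x$ and other $a$ it follows from uniqueness of the maximizer, and for other $x$ it holds when $C$ is large. Starting from $\omega^*$ the linear term has mean zero. By (8), we obtain (2) with $c_1-C\kappa$ in place of $2c$.

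(b) Choose $\delta_1>\delta$ at which playing $0$ forever is optimal, with corresponding $\kappa_1$ and $W_1$. Then $W_1(\omega^*)=0$. As $m$ is convex, $g\ge0$, and myopic play shows that $W_1\ge0$. Hence $W_1\ge\kappa_1g-\ell+\delta\,\mathbf EW_1(\omega')$ for every action.

Fix a strategy starting from $\omega^*$. Let $\mathcal L$ and $\mathcal G$ be the expected $\delta$-discounted sums of $\ell$ and $g$. Iterating the last inequality gives $\kappa_1\mathcal G\le\mathcal L$, so (5) is at most $-(1-\kappa/\kappa_1)\mathcal L$. It remains to show that $\Sigma\le C\mathcal L$.

Choose $r>0$ such that $|a-\pi_0(p)|^2\le C\ell(p,a)$ for all $a\in A$ when $|x|<r$. For these beliefs $|a|^2\le C(\ell(p,a)+\ell(p,0))$. Convexity of $u(\cdot,0)$ gives
$$\mathbf E\,\ell(p_t,0)\le\mathbf E\,m(p_t)-m(\omega^*)=\sum_{j<t}\mathbf E\,g(p_j,a_j).$$
Let $\tau$ be the first date with $|x_t|\ge r$. It follows that
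$$\mathbf E\sum_{t<\tau}\delta^t|a_t|^2\le C(\mathcal L+\kappa\mathcal G)\le C\mathcal L.$$
The stopped martingale controls the remaining dates:
$$r^2\,\mathbf E\sum_{t\ge\tau}\delta^t\le\sum_t\delta^t\,\mathbf E|x_{t\wedge\tau}|^2\le C\kappa\,\mathbf E\sum_{t<\tau}\delta^t|a_t|^2.$$
Since $A$ is bounded, $\Sigma\le C\mathcal L$. □

## 6 Optimal Policies near the Trap

**Theorem 2.** *If $\omega^*$ is firm at $\delta$, then the matrices $N-R(P_T)$ in (3) are uniformly positive definite, $P_T$ increases to a limit, and every optimal policy has slope $K_\delta$.*

To prepare for the proof, fix such a $\delta$, take $c$ from (2), and restrict beliefs to $F$. Near $\omega^*$ write $v=a-\pi_0(p)$, so that $b=z+Bv$. For any symmetric matrix $P$ let
$$\phi_P(z,v)=-Q[v]+R(P)[z+Bv]+\delta P[z].$$
For a continuous $f$ on $F$, write $f\sim P$ if, for each $\eta>0$, we have $|f-P[z]|\le\eta|z|^2$ on some neighborhood of $\omega^*$.

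**Lemma 3.** *As $(p,a)\to(\omega^*,0)$,*
$$\Phi_{P[z]}(p,a)=\phi_P(z,v)+O\big(\rho(|z|^2+|v|^2)\big).$$
*If $f\sim P$, then $\Phi_f(p,a)=\phi_P(z,v)+o(|z|^2+|v|^2)$.*

*Proof.* Use Taylor's theorem, Lemma 1, and the facts $\mathbf E\Delta p=0$ and $\mathbf E|\Delta p|^3\le C|b|^3$. They give
$$\ell=Q[v]+O(\rho|v|^2),\qquad g=\tfrac12\mathbf E_*D^2m(\omega^*)[G_yb]+O(\rho|b|^2).$$
The Taylor remainder of $m$ is $O(|\Delta p|^3)$ even for large jumps, because $m$ is bounded. Similarly $\mathbf E(z'-z)=O(|b|^2)$, so
$$\mathbf EP[z']=P[z]+\mathbf E_*P[\Gamma_yb]+O(\rho|b|^2).$$
Combining these proves the first assertion. For the second, when $p$ is close enough to $\omega^*$ we have $|f(p')-P[z']|\le\eta|z'|^2+C_\eta|\Delta p|^3$ for all $p'$. Take expectations. □

We compare the problem with one that subsidizes experimentation. For $\iota\in\{0,c\}$ let $\mathcal T_\iota f=\max_a(\Phi_f+\iota|Ba|^2)$. These are monotone contractions, with fixed points $W$ and $\bar W\ge W$. Let
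$$f_0(p)=-\frac1{1-\delta}\min_{a\in A^*}\ell(p,a).$$
Actions in $A^*$ leave $p$ unchanged, so $\mathcal T_0f_0\ge f_0$. Hence $f_T=\mathcal T_0^Tf_0$ increases to $W$, and $\mathcal T_c^Tf_0$ increases to $\bar W$.

**Lemma 4.** *We have $f_T\sim P_T$ and $N-R(P_T)\succeq cI$, and $P_T$ increases to a limit $P$. There are matrices $L$ and $\bar P\succeq P$ with $I+BL=K_\delta$ such that, for all $(z,v)$,*
$$\phi_P(z,v)\le P[z]-c|v-Lz|^2,\quad\text{with equality at }v=Lz, \tag{9}$$
$$\phi_{\bar P}(z,v)+c|z+Bv|^2\le\bar P[z]. \tag{10}$$

*Proof.* Since $\min\{Q[v]:Bv=w\}=N[w]$, we have $f_0\sim P_0$.

Suppose that $f_0\le f\le\bar W$ and $f\sim X$. By (2) and (5), applied to strategies whose first action is $a$,
$$\Phi_f(\omega^*,a)+c|Ba|^2\le\Phi_{\bar W}(\omega^*,a)+c|Ba|^2\le-c|a|^2,$$
with equality at $a=0$. Thus $0$ is the unique maximizer at $\omega^*$ for both operators, and their maximizers tend to $0$ as $p\to\omega^*$.

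Lemma 3 now gives $\phi_X(0,v)+c|Bv|^2\le-c|v|^2$, whence $N-R(X)-cI\succeq cI$. The quadratic approximations are therefore strongly concave in $v$. Maximizing them gives $\mathcal T_\iota f\sim\Psi_\iota(X)$, where
$$\Psi_\iota(X)[z]=\max_v\big(\phi_X(z,v)+\iota|z+Bv|^2\big),$$
$$\Psi_\iota(X)=\delta X+N\big(N-R(X)-\iota I\big)^{-1}N-N.$$
By induction this applies to all iterates of either operator from $f_0$.

The first formula shows that $\Psi_\iota(X)$ is monotone in $X$ and $\iota$. Choosing $b=0$ in it shows that $\Psi_0(P_0)\succeq P_0$. The second gives $\Psi_\iota(X)\preceq\delta X+N^2/c$ along the iterations. So both sequences of matrices increase to finite fixed points $P\preceq\bar P$, and the concavity bounds pass to the limit. This gives (10), and also (9), with $Lz$ the maximizer of $\phi_P(z,\cdot)$. The first order condition in $b$ is $(N-R(P))b=Nz$, so $I+BL=K_\delta$. □

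The neighborhoods in Lemma 4 may shrink as $T$ grows, so the passage to the infinite horizon needs its own argument.

**Proposition 2.** *We have $W\sim P$. Moreover $|W-P[z]|\le C|x|^{2+2\alpha}$ on $F$, for some $\alpha\in(0,\frac12)$.*

*Proof.* Let $e=W-P[z]$ and $K=K_\delta$.

*Step 1: optimal actions are $O(|x|)$, and $e=o(|x|^2)$.* Fix $p$ near $\omega^*$. For $w\in F$ let
$$d(w,a)=u\big((w_\theta p_\theta/\omega^*_\theta)_{\theta\in S},a\big)-u(w,a).$$
By (6), $J(p,\sigma)-J(\omega^*,\sigma)=\mathbf E_{\omega^*}\sum_t\delta^td(\omega_t,a_t)$. We have $|d|\le C|x|$ everywhere, and $|Dd|\le C|x|$ on a fixed neighborhood of $(\omega^*,0)$. Therefore
$$|d(w,a)-d(\omega^*,0)|\le C|x|\big(|w-\omega^*|+|a|\big).$$
Since $d(\omega^*,0)=u(p,0)-u(\omega^*,0)$, it follows from (2), (8) and the Cauchy–Schwarz inequality that
$$J(p,\sigma)-\frac{u(p,0)}{1-\delta}\le-2c\,\Sigma(\sigma)+C|x|\sqrt{\Sigma(\sigma)}.$$

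If $\sigma$ is optimal at $p$, the left side is nonnegative, so $\Sigma(\sigma)\le C|x|^2$. In particular every optimal action is $O(|x|)$. The same inequality gives $W-f_0\le C|x|^2$ near $\omega^*$, and hence on all of $F$ by boundedness.

Following the optimal strategy for $T$ periods shows that
$$0\le(W-f_T)(p)\le\delta^T\mathbf E_p(W-f_0)(p_T)\le C\delta^T\mathbf E_p|x_T|^2.$$
By (8) the sum over $T$ is at most $C|x|^2$. As $W-f_T$ decreases in $T$, we get $W-f_T\le C|x|^2/(T+1)$. With Lemma 4, this gives $e=o(|x|^2)$.

*Step 2: a rate.* Let $a$ be optimal at $p$, and let $a^\circ=\pi_0(p)+Lz$. By Lemma 3 and (9),
$$\delta\mathbf E_{p,a^\circ}e'-C|x|^3\le e(p)\le\delta\mathbf E_{p,a}e'-c|a-a^\circ|^2+C|x|^3. \tag{11}$$
Both expectations are $o(|x|^2)$, since $|e'|\le\eta|x'|^2+C_\eta|x'|^3$ for each $\eta>0$. Hence $a-a^\circ=o(|x|)$. For either action, Lemma 1 then gives
$$|x'-\hat M_yx|\le\xi^2\,o(|x|),\qquad |x'|\le C\xi|x|. \tag{12}$$

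Let $\tilde P=\bar P-P\succeq0$. Subtracting (9) from (10) at $v=Lz$, and using $\mathbf E_*\Gamma_y=0$, yields
$$\delta\mathbf E_*\tilde P[M_yz]+c|Kz|^2\le\tilde P[z].$$
Also $\mathbf E_*|\hat M_yx|^2\le|x|^2+C|KZx|^2$. So, for large $C_1$, the form $X[x]=|x|^2+C_1\tilde P[Zx]$ satisfies
$$\delta\mathbf E_*X[\hat M_yx]\le X[x]-(1-\delta)|x|^2.$$
By dominated convergence and compactness of the unit sphere, there is $\alpha\in(0,\frac12)$ such that $\psi(x)=X[x]^{1+\alpha}$ satisfies $\delta\mathbf E_*\psi(\hat M_yx)\le\vartheta\psi(x)$.

Since $2+2\alpha<3$, (A2) makes $\xi^{2+2\alpha}$ uniformly integrable, and $q_p(\cdot|a)\to q_*$ in $L^1$. So (12) gives $\delta\mathbf E\psi(x')\le\vartheta\psi(x)$ on a small ball, for both actions, with a larger $\vartheta<1$.

Choose $C_2$ so that $|e|\le C_2\psi$ outside this ball, and the cubic terms in (11) are at most $C_2(1-\vartheta)\psi$ inside it. Let $\bar e=\sup_F(|e|-C_2\psi)\ge0$. Then (11) gives $\bar e\le\delta\bar e$, so $\bar e=0$. Hence $|e|\le C_3|x|^{2+2\alpha}$ for some $C_3$.

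*Step 3: errors relative to $z$.* Since $W\ge f_T\sim P_T$, only the upper bound in $W\sim P$ remains. Fix $\eta\in(0,1)$ and let $P^+=P+\eta\tilde P+\eta_1I$, where $0<\eta_1\le\eta$. As $\phi_P$ is affine in $P$, (9) and (10) give
$$\phi_{P^+}(z,v)-P^+[z]\le-(1-\eta)c|v-Lz|^2-(\eta c-C\eta_1)|b|^2-(1-\delta)\eta_1|z|^2.$$
Fix $\eta_1$ so small that the right side is negative definite in $(z,v)$.

For $r>0$ let $h_r(x)=8C_3\max\{|x|-r,0\}^{2+2\alpha}$ and $f=P^+[z]+h_r$. By Step 2, $W\le f$ where $|x|\ge2r$. The Hessian of $h_r$ has norm at most $C|x|^{2\alpha}$, uniformly in $r$. By the martingale property,
$$\mathbf Eh_r(x')\le h_r(x)+C\rho^{2\alpha}|b|^2.$$
With Lemma 3, this shows that $\Phi_f\le f$ on a neighborhood of $(\omega^*,0)$ that does not depend on $r$.

By Step 1 we can choose $r$ so that this neighborhood contains $(p,a)$ whenever $|x|\le2r$ and $a$ is optimal at $p$. At these beliefs $W-f\le\delta\mathbf E(W-f)(p')$. Hence $W-f$ cannot have a positive supremum. So $W\le P^+[z]$ for $|x|\le r$, and $P^+\to P$ as $\eta\to0$. □

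*Proof of Theorem 2.* In view of Lemma 4, it remains to verify (1). Let $a$ be optimal at $\omega\in\Omega$, and let $w=v-Lz$. By (2), $0$ is the only optimal action at $\omega^*$, so $a\to0$ and $w\to0$ as $\omega\to\omega^*$.

Combine (7), (9) and Lemma 3 with each assertion of Proposition 2 in turn. This gives
$$c|w|^2\le C\varepsilon+o(|z|^2+|w|^2),\qquad c|w|^2\le C\varepsilon+C(|x|+|w|)^{2+2\alpha}.$$
Near $\omega^*$ the terms in $w$ on the right can be absorbed on the left. Thus $|w|\le\min\{\eta|z|,C|x|^{1+\alpha}\}+C\sqrt\varepsilon$. Since $Ba-K_\delta z=Bw$ and $a=\pi_0(p)+Lz+w$, (1) follows. □

We can now assemble the main result.

**Theorem 3.** *Assume (A1)–(A3), and let any optimal policy be used.*

*(a) Suppose that $\omega^*$ is firm at $\delta$. Then $\omega^*$ is a stable trap if $\lambda(\delta)<0$, and is not one if $\lambda(\delta)>0$. The further conclusions of Theorem 1 hold in each case.*

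*(b) The belief $\omega^*$ is firm at all small $\delta\ge0$. If $\lambda(0)<0$, then $\lambda(\delta)<0$ for all small $\delta$.*

*(c) Suppose that $u$ is convex in $\omega$. Then (a) applies at every $\delta<\delta^*$. For $\delta>\delta^*$ there is a neighborhood of $\omega^*$ that, under every prior, contains $\lim_t\omega_t$ with probability zero.*

*Proof.* Part (a) follows from Theorems 1 and 2, and the assertions about firmness are Proposition 1.

For small $\delta$ the constant $c$ is fixed, and $P_0\preceq P\preceq N^2/(c(1-\delta))$. Hence $R(P)\to0$ and $K_\delta\to I$ as $\delta\to0$. Now $\lambda<0$ if and only if $\mathbf E_*\|M^{(j)}\|^s<1$ for some $j$ and some $s\in(0,1)$. This condition is open in $K$, which proves (b).

For the last assertion, let $\omega_\infty$ be the limit of the martingale $\omega_t$. Optimality gives $\mathbf EV(\omega_t)\le\mathbf Em(\omega_t)+\delta\mathbf EV(\omega_{t+1})$, so $\mathbf EW(\omega_\infty)\le0$. Convexity gives $W\ge0$, and therefore $W(\omega_\infty)=0$ almost surely. If $\delta>\delta^*$, then $W(\omega^*)>0$, and $W$ is positive nearby by continuity. □

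To recover Theorem 3 of LM for $\delta\ge0$, take $S=\Theta$, $k=n=|\Theta|-1$, and $Y$ finite. For small $\delta$ their hypotheses confine optimal actions to a compact set, which serves as $A$. Their test says that, in some norm, $\mathbf E_*\ln\|\hat M_yw\|<0$ for all unit $w$ when $K=I$. By compactness $\mathbf E_*\|\hat M_yw\|^s\le\vartheta\|w\|^s$ for some $s>0$. Iterating gives $\lambda(0)<0$, so (a) and (b) apply. Example 1 shows that the improvement is strict even in their setting.

## 7 Concluding Remarks

Two separate things determine whether a rational learner is trapped. The first is whether she is content not to experiment at $\omega^*$, which depends on the whole model and is summarized by $\delta^*$. The second is whether nearby beliefs are drawn in. Below $\delta^*$, this is decided by $\lambda(\delta)$, which depends only on derivatives at $(\omega^*,0)$. Neither number depends on the parameters outside $S$, so adding hypotheses that the trap's action refutes leaves the criterion unchanged.

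We have not settled the borderline cases $\lambda(\delta)=0$ and $\delta=\delta^*$. For rewards that are not convex in the belief, the criterion is proved only where $\omega^*$ is firm. Finally, the converse concerns stability: when $\lambda(\delta)>0$, we do not assert that learning is complete from every prior.

## References

Aghion, P., Bolton, P., Harris, C., and Jullien, B. (1991). Optimal learning by experimentation. *Review of Economic Studies*, 58:621–654.

Athans, M., Ku, R., and Gershwin, S. B. (1977). The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty. *IEEE Transactions on Automatic Control*, 22:491–495.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer, New York.

Easley, D. and Kiefer, N. (1988). Controlling a stochastic process with unknown parameters. *Econometrica*, 56:1045–1064.

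Evstigneev, I. V., Pirogov, S. A., and Schenk-Hoppé, K. R. (2011). Linearization and local stability of random dynamical systems. *Proceedings of the American Mathematical Society*, 139:1061–1072.

Furstenberg, H. and Kesten, H. (1960). Products of random matrices. *Annals of Mathematical Statistics*, 31:457–469.

Harrison, J. M., Keskin, N. B., and Zeevi, A. (2012). Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58:570–586.

Hitczenko, P. and Medvedev, G. S. (2015). Stability of equilibria of randomly perturbed maps. arXiv:1503.05979.

Kaji, T., Kandori, M., and Yamamoto, Y. (2026a). Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026.

Kaji, T., Kandori, M., and Yamamoto, Y. (2026b). Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027.

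Keller, G. and Rady, S. (1999). Optimal experimentation in a changing environment. *Review of Economic Studies*, 66:475–507.

Khasminskii, R. (2012). *Stochastic Stability of Differential Equations*, second edition. Springer, Heidelberg.

Loertscher, S. and McLennan, A. (2012). Some people never learn, rationally. Working paper, June 21.

Maitra, A. (1968). Discounted dynamic programming on compact metric spaces. *Sankhyā, Series A*, 30:211–216.

McLennan, A. (1984). Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control*, 7:331–347.

Pliss, V. A. (1972). On a conjecture of Smale. *Differentsial'nye Uravneniya*, 8:268–282.

Rothschild, M. (1974). A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9:185–202.

Ruelle, D. (1979). Ergodic theory of differentiable dynamical systems. *Publications Mathématiques de l'IHÉS*, 50:27–58.

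Smith, L. and Sørensen, P. (2000). Pathological outcomes of observational learning. *Econometrica*, 68:371–398.
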